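# THE COMPLEXITY OF NEWTON'S METHOD FOR WEIGHTED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of two-sided linear inequalities can be solved by minimizing a strictly convex function of the weights that define an ellipsoid containing its solutions. Liao and Todd proved that, if the solution set has an interior point, Newton's method with exact line search and scaling reaches a feasible center in finitely many iterations. They asked whether this number is polynomial. We show that it is not, even in fixed dimension. For every $N$ there is such a system, with 9 variables, 14 two-sided inequalities, and integer data of length $O(\log N)$, for which the first $N$ centers generated from the prescribed starting weights are all infeasible. We also show that rescaling the inequalities by the current weights before each step gives a feasible center in $O(mL)$ iterations, for any $m$ inequalities with integer data of length $L$ whose solution set has an interior point. Both results count iterations in exact arithmetic.

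**Key words.** weighted center, Newton's method, exact line search, iteration complexity, linear inequalities

**AMS subject classifications.** 65K05, 90C05, 90C60

## 1. Introduction and a history of the question

We study the feasibility problem

$$\text{(FP)}\qquad l\le A^Tx\le u,$$

where $A$ is an $n\times m$ matrix of rank $n$ with nonzero columns $a_i$, and $l<u$. The solution set is denoted by $P$. Throughout we assume

$$\text{(A1)}\qquad \operatorname{int}(P)\ne\emptyset .$$

For integer data, $L$ is the input length. We write $e$ for the vector of ones, $r:=(u+l)/2$, $s:=(u-l)/2$, and

$$q_i(x):=(u_i-a_i^Tx)(a_i^Tx-l_i)=s_i^2-(a_i^Tx-r_i)^2 .$$

For weights $d>0$ and $D:=\operatorname{diag}(d)$, the ellipsoid $\{x:\sum d_iq_i(x)\ge0\}$ contains $P$. Its center is $x_c(d):=(ADA^T)^{-1}ADr$. In their Model II, Liao and Todd [10] minimize $G:=f+B$, where

$$f(d):=\max_x\sum_i d_iq_i(x)=r^TDA^T(ADA^T)^{-1}ADr-l^TDu,\qquad B(d):=\sum_i\frac1{d_i}.\tag{1}$$

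The function $f$ is convex, homogeneous of degree one, and positive under (A1). The center at the minimizer of $G$ lies in $\operatorname{int}(P)$.

For a function $\Phi$ with positive definite Hessian on an open convex domain, let $\mathcal N_\Phi(\xi)$ be the minimizer of $\Phi$ on the ray from $\xi$ in the direction $-\nabla^2\Phi(\xi)^{-1}\nabla\Phi(\xi)$, when it exists. We call $d$ *balanced* if $f(d)=B(d)$. To *balance* $d$ is to multiply it by $\sqrt{B(d)/f(d)}$. The Newton scaling algorithm [10, Algorithm 3.2] is then as follows.

ALGORITHM 1.1.

- Initialization. Obtain $d^0$ by balancing $e$.
- For $k=0,1,\dots,$ obtain $d^{k+1}$ by balancing $\mathcal N_G(d^k)$.

Theorem 3.6 of [10] states that, under (A1), the iterates converge q-quadratically and $x_c(d^k)\in P$ after finitely many iterations. Whether the algorithm is polynomial is the principal question left open in [10, §5].

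We replace "finitely many" by the true order of growth. For $n=9$ and $m=14$, the worst-case number of iterations on integer data of length at most $L$ is $2^{\Theta(L)}$ (Theorem 3.4 and the remark after it). In §2 we construct a model function on which Newton's method falls into a stable oscillation. In §3 we realize this function by a system (FP) and lead the algorithm to the oscillation from its own starting point. In §4 we show that one change to the algorithm makes the number of iterations polynomial. Section 5 lists some remaining questions.

The description of ellipsoids by weights is due to Burrell and Todd [4]. Later work on it has concentrated on changing one weight at a time. Lamperski, Freund, and Todd [8] obtained in this way a polynomial method that also certifies infeasibility. Todd [14] refined it and interpreted it as coordinate descent. We know of no earlier resolution of the question about Algorithm 1.1.

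Polynomial Newton methods for linear inequalities have been available since Karmarkar [7]. The iteration bounds of Renegar [13] and of Lee and Sidford [9] are smaller than the one in §4, whose purpose is to repair Algorithm 1.1. The exponential lower bounds of Allamigeon, Benchimol, Gaubert, and Joswig [1] and of Allamigeon, Gaubert, and Vandame [2] concern methods that are polynomial in $L$. They use growing dimension and very long data to exclude *strong* polynomiality. Our bound is exponential in $L$ itself.

Mascarenhas [11] and Jarre and Toint [5] showed that Newton's method with exact line search can fail on specially constructed functions, which in [5] are strictly convex. The device of forcing line-search iterates around a cycle comes from this literature. Karimireddy, Stich, and Jaggi [6] gave an example on which line search is inferior to a trust region. Here three further requirements must be met. The function must have the form (1), the starting point is prescribed, and the cycle must be attracting, so that it survives when the data are rounded to $O(\log N)$ bits.

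## 2. A model function and its Newton iterates

We begin with two standard tools. Note that $\mathcal N_\Phi$ commutes with affine changes of variables, and is unchanged if $\Phi$ is shifted by a constant or multiplied by a positive one.

LEMMA 2.1. *Let $\Phi_\nu$ and $\Phi$ have positive definite Hessians on open convex domains, and let $\Phi_\nu\to\Phi$ in $C^2$ on compact subsets of the domain of $\Phi$. Suppose that $\nabla\Phi(\xi)\neq0$, that $\mathcal N_\Phi(\xi)$ exists, and that $\xi_\nu\to\xi$. Then $\mathcal N_{\Phi_\nu}(\xi_\nu)\to\mathcal N_\Phi(\xi)$. In particular, $\mathcal N_{\Phi_\nu}\to\mathcal N_\Phi$ uniformly on compact sets of such points $\xi$.*

*Proof.* The Newton directions converge. The derivative of $\Phi$ along its ray is negative just before the minimizer and positive just after it. These two signs persist for large $\nu$. □

LEMMA 2.2. *Suppose that a semialgebraic condition on $(\delta,\varepsilon)$ holds, for each small $\delta>0$, for all sufficiently small $\varepsilon>0$. Then there is a positive integer $C$ such that it holds whenever $\delta$ is small and $0<\varepsilon\le\delta^C$.*

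*Proof.* Let $\varepsilon_0(\delta)\le1$ be the largest number such that the condition holds on $(0,\varepsilon_0(\delta))$. By the Tarski–Seidenberg theorem, $\varepsilon_0$ is a positive semialgebraic function. Such a function is bounded below by a power of $\delta$ near zero; see [3, §2.2 and Proposition 2.6.1]. □

We apply Lemma 2.2 only to statements about a *single* iteration in a fixed number of variables. These are first-order statements over the reals, and hence semialgebraic.

### 2.1. The function

Let $\delta>0$ be small. For $y\in R^4$ put $\bar y:=(y_1+y_2)/2$, $\sigma_1:=y_3$, and $\sigma_2:=y_4$. For $j=1,2$ write $j':=3-j$. Define eight linear forms in $y$:

$$\begin{aligned}
p_j&:=\tfrac12\bar y+\delta^{-2}(y_j-y_{j'})+35\delta(\sigma_j-\sigma_{j'})-20\delta^2\sigma_j, &&j=1,2,\\
p_{2+j}&:=p_j+\delta^2(\sigma_j-\bar y), &&j=1,2,\\
p_{4+i}&:=y_i, &&i=1,\dots,4.
\end{aligned}\tag{2}$$

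We have

$$p_1+p_2=\bar y-20\delta^2(\sigma_1+\sigma_2).\tag{3}$$

The forms $p_1,\dots,p_4$ are linearly independent. Indeed, if they all vanish, then $\sigma_1=\sigma_2=\bar y$. Then (3) gives $\bar y=0$, and $p_1=0$ gives $y_1=y_2$.

Let $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=\epsilon_4=216\delta^5$. For $\xi=(y,\phi,\omega)\in R^4\times R^8\times R$ with all $p_k(y)>0$, define

$$\Phi(\xi):=\sum_{i=1}^4\frac{\epsilon_i}{y_i}+\sum_{k=1}^8\frac{\phi_k^2}{p_k(y)}+\omega^2 .$$

Its Hessian is positive definite. We write $v_k:=\phi_k/p_k$.

Informally, $v_k^2$ acts as a price on $p_k$. Each line search carries the iterate almost to one of the walls $p_1=0$ and $p_2=0$. Arrival at wall $j$ lowers the price $v_{2+j}^2$ slightly, which sends the next step to the other wall. The variables $\sigma_j$ regulate the size of this change and make the oscillation stable.

LEMMA 2.3. *Let $\pi_i:=\sum_kv_k^2\,\partial p_k/\partial y_i$. The Newton direction of $\Phi$ is*

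$$\Delta y_i=\frac{y_i}2-\frac{\pi_iy_i^3}{2\epsilon_i},\qquad \Delta\phi_k=v_k\Delta p_k-\phi_k,\qquad\Delta\omega=-\omega,\tag{4}$$

*where $\Delta p_k:=p_k(\Delta y)$. At step length $\lambda$, put $p_k(\lambda):=p_k+\lambda\Delta p_k$ and $\kappa_k:=\lambda p_k/p_k(\lambda)$. Then*

$$v_k(\lambda)=(1-\kappa_k)v_k\tag{5}$$

*and*

$$\frac{d\Phi}{d\lambda}=\pi^T\Delta y-\sum_kv_k^2\big[\kappa_k^2\Delta p_k+2(1-\kappa_k)p_k\big]-\sum_i\frac{\epsilon_i\Delta y_i}{y_i(\lambda)^2}-2(1-\lambda)\omega^2.\tag{6}$$

*Proof.* With $z:=\Delta\phi-v\Delta p$, the second-order model of the increment of $\phi^2/p$ is $v^2\Delta p+2vz+z^2/p$. It is minimized over $z$ at $z=-\phi$. What remains of the model is separable, which gives (4). Hence $\phi_k(\lambda)=v_k(p_k(\lambda)-\lambda p_k)$, which is (5). Finally, the derivative of $\phi_k^2/p_k$ along the ray is $2v_k(\lambda)\Delta\phi_k-v_k(\lambda)^2\Delta p_k$. Substituting (4) and (5) gives (6). □

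### 2.2. An attracting oscillation

As $\delta\to0$, one step will be described by the map

$$\mathcal T(F,\alpha,\alpha',\sigma,\sigma'):=\big(F_+,\ \alpha',\ \sqrt F-\alpha,\ \sigma_+,\ \sigma'_+\big),$$

where

$$\sigma_+:=\sigma'+\frac{\sigma'^3}{432}\Big(35+\frac{19}F\Big),\qquad
\sigma'_+:=\sigma-\frac{\sigma^3}{432}\Big(35-\frac{19}F\Big),$$

$$F_+:=-2F+2\alpha\sqrt F+\frac2{F(\sigma'_+-1)}.$$

Substitution shows that $Z^*:=(1,\frac12,\frac12,3,2)$ is a fixed point.

LEMMA 2.4. *There is a closed ellipsoid $\mathcal Z$, centered at $Z^*$ and lying within distance $0.01$ of it, such that $\mathcal T(\mathcal Z)\subset\operatorname{int}(\mathcal Z)$.*

*Proof.* Denote differentials at $Z^*$ by dots. We find $\dot\sigma'_+=-\frac{19}{16}\dot F$, the coefficient of $\dot\sigma$ being $1-27\cdot16/432=0$. Consequently,

$$\dot F_+=-\tfrac98\dot F+2\dot\alpha,\qquad \dot\alpha_+=\dot\alpha',\qquad\dot\alpha'_+=\tfrac12\dot F-\dot\alpha .$$

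The Jacobian is therefore block triangular, and its $(\sigma,\sigma')$ block is nilpotent. The other block has characteristic polynomial

$$\zeta^3+\tfrac98\zeta^2+\zeta+\tfrac18 .$$

This polynomial is strictly increasing on $R$, negative at $-1$, and positive at $-\frac18$. It thus has one real root $\zeta_0\in(-1,-\frac18)$ and two conjugate roots of squared modulus $1/(8|\zeta_0|)<1$. Hence the Jacobian is a strict contraction in some ellipsoidal norm. We take for $\mathcal Z$ a small ball in that norm. □

For $j=1,2$ define

$$Z_j(\xi):=\Big(\frac{v_j^2+v_{2+j}^2-v_{j'}^2-v_{2+j'}^2}{\delta},\ \frac{|v_j|}{\sqrt\delta},\ \frac{|v_{j'}|}{\sqrt\delta},\ \sigma_j,\ \sigma_{j'}\Big).$$

Let $\mathcal K_j$ be the set of points in the domain of $\Phi$ that satisfy

$$Z_j(\xi)\in\mathcal Z,\qquad \tfrac14\delta^3\le p_{j'}\le\delta^3,\tag{7}$$

$$|\bar y-1|,\ |v_3^2-1|,\ |v_4^2-1|\le\delta^{1/2},\tag{8}$$

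$$|v_5|,\dots,|v_8|,\ |\omega|\le\delta^2.\tag{9}$$

In the rest of this section the constants in $O(\cdot)$ are absolute, and $\doteq$ means equality up to $O(\delta^{1/2})$. By (2) and (3), on $\mathcal K_j$ we have $p_j\doteq p_{2+j}\doteq y_1\doteq y_2\doteq1$ and $p_{2+j'}\ge\delta^2/2$. So $\mathcal K:=\mathcal K_1\cup\mathcal K_2$ is a compact subset of the domain.

LEMMA 2.5. *Let $\delta$ be small and $\xi\in\mathcal K_j$. Then $\nabla\Phi(\xi)\ne0$, the point $\xi^+:=\mathcal N_\Phi(\xi)$ exists, and*

$$Z_{j'}(\xi^+)\doteq\mathcal T(Z_j(\xi)),\qquad 0.4\,\delta^3\le p_j(\xi^+)=\min_kp_k(\xi^+)\le0.6\,\delta^3 .$$

*The quantities in* (8) *change by $O(\delta)$, and those in* (9) *do not increase.*

*Proof.* By symmetry we may take $j=1$. Write $Z_1(\xi)=(F,\alpha,\alpha',\sigma,\sigma')$. From (2),

$$\delta\pi_1\doteq F,\qquad\delta\pi_2\doteq-F,\qquad\delta^{-2}\pi_3\doteq35F-19,\qquad\delta^{-2}\pi_4\doteq-35F-19 .$$

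Then (4) gives

$$\delta\Delta y_1\doteq-\frac F2,\quad\delta\Delta y_2\doteq\frac F2,\quad
\delta^3\Delta\sigma_1\doteq-\frac{\sigma^3(35F-19)}{432},\quad
\delta^3\Delta\sigma_2\doteq\frac{\sigma'^3(35F+19)}{432}.$$

It follows that $\delta^3\Delta p_1\doteq-F$.

For $\kappa\in[1,3]$ consider the step length

$$\lambda:=\frac{p_1}{|\Delta p_1|+p_1/\kappa}.$$

It satisfies $\delta^{-3}\lambda\doteq1/F$ and $p_1(\lambda)=\lambda p_1/\kappa>0$, so that $\kappa_1=\kappa$. At this step, $y_1$ and $y_2$ have changed by $O(\delta^2)$, and

$$\sigma_1(\lambda)\doteq\sigma'_+,\qquad\sigma_2(\lambda)\doteq\sigma_+,\qquad p_2(\lambda)\doteq p_4(\lambda)\doteq1,\qquad\delta^{-2}p_3(\lambda)\doteq\sigma'_+-1 .$$

By Lemma 2.4, $\sigma'_+$ is within $0.01$ of 2, so the point is in the domain. Moreover,

$$\delta^{-1}\kappa_3\doteq\frac1{F(\sigma'_+-1)},\qquad 0<\kappa_k=O(\delta^3)\quad(k\ne1,3).\tag{10}$$

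Multiply (6) by $\lambda/\delta$. The first term becomes $-F+O(\delta^{1/2})$. The term $-v_1^2\kappa_1^2\Delta p_1$ becomes $\alpha^2\kappa^2+O(\delta^{1/2})$. All other terms become $O(\delta)$. Thus

$$\frac\lambda\delta\,\frac{d\Phi}{d\lambda}\doteq\alpha^2\kappa^2-F .$$

The derivative is negative at $\kappa=1$ and positive at $\kappa=3$. By convexity the minimizer on the ray lies between these values, and there $\kappa\doteq\sqrt F/\alpha$. Hence $\delta^{-3}p_1(\xi^+)\doteq\alpha F^{-3/2}\in(0.48,0.52)$.

By (5) and (10), the new values of $|v_1|/\sqrt\delta$ and $|v_2|/\sqrt\delta$ are $\sqrt F-\alpha$ and $\alpha'$, up to $O(\delta^{1/2})$. The first component of $Z_2(\xi^+)$ is

$$-F+\alpha^2(2\kappa-\kappa^2)+2\delta^{-1}\kappa_3v_3^2+O(\delta)\doteq F_+ .$$

The assertions about (8) and (9) follow from (5), (10), the $O(\delta^2)$ change in $\bar y$, and $\omega^+=(1-\lambda)\omega$. □

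Let $\xi^*=(y^*,\phi^*,0)$ be the point with

$$\bar y=1,\quad\sigma_1=3,\quad\sigma_2=2,\quad p_2=\tfrac12\delta^3,\quad v=v^*:=\big(\tfrac12\sqrt\delta,\ \tfrac12\sqrt\delta,\ \sqrt{1+\delta},\ 1,0,0,0,0\big).$$

Then $Z_1(\xi^*)=Z^*$. We write $p_k^*:=p_k(y^*)$.

PROPOSITION 2.6. *Let $\delta$ be small. Suppose that $\|\xi^0-\xi^*\|\le\delta^{10}$, and that $\|\xi^{k+1}-\mathcal N_\Phi(\xi^k)\|\le\delta^{10}$ whenever $\xi^k\in\mathcal K$. Then $\xi^k\in\mathcal K$ for all $k\le\delta^{-1/3}$.*

*Proof.* At $\xi^*$ and at the points $\xi^+$ of Lemma 2.5, all the forms $p_i$ are at least $0.4\delta^3$ and $v$ is bounded. A perturbation of size $\delta^{10}$ there changes the forms by $O(\delta^8)$, the vector $v$ by $O(\delta^5)$, and $Z_1,Z_2$ by $O(\delta^4)$.

We argue by induction. Lemmas 2.4 and 2.5 show that (7) is preserved, with $j$ alternating. After $k\le\delta^{-1/3}$ steps, the quantities in (8) are $O(\delta^{2/3})$ and those in (9) are $O(\delta^4)$. So (8) and (9) are preserved as well. □

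## 3. An exponential lower bound for the Newton scaling algorithm

### 3.1. Realizing the model

We first construct a system with 8 variables and 13 inequalities, whose data and functions we mark with bars. Its function $\bar G$ imitates $\Phi$ on $\mathcal K$. Moreover, one Newton step from $e$, taken *without balancing*, lands near $\xi^*$.

PROPOSITION 3.1. *For small $\delta$ there are data $(\bar A,\bar l,\bar u)$ and affine coordinates $\xi$ on the weight space $R^{13}$, all semialgebraic in $\delta$, with the following properties.*

(i) *$\bar A$ has rank 8 and no zero column, $\bar l<0<\bar u$, and $4<\bar f(e)<6$.*

(ii) *The weights in $\mathcal K$ are positive, and $\bar x_c(d)\notin\bar P$ for $d\in\{e\}\cup\mathcal K$.*

(iii) *In the coordinates $\xi$, we have $\|\mathcal N_{\bar G}(e)-\xi^*\|<\delta^{10}$, and $\|\mathcal N_{\bar G}(\xi)-\mathcal N_\Phi(\xi)\|<\delta^{10}$ for $\xi\in\mathcal K$.*

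*Proof.* Fix $\delta$; constants in this proof may depend on it. Let $\Omega$ be large and $R\ge1$. Label the thirteen weights $d_0$, $d_i$, $d_k^\pm$ with $1\le i,k\le4$, and introduce linear coordinates $(S,y,\phi)$ by

$$\begin{aligned}
d_0&=S,\qquad d_i=S+\frac{\Omega y_i}{\epsilon_i}+\frac{\phi_{4+i}}{R\sqrt{\epsilon_i}},\\
d_k^\pm&=U_k\pm\frac1R\Big(\frac\Omega{2p_k^*}\Big)^{1/2}\big(\phi_k+\Omega^{-2}\phi_k^*S\big),\qquad U_k:=S+\frac{\Omega^2p_k(y)}{p_k^*}.
\end{aligned}\tag{11}$$

This map is invertible because $p_1,\dots,p_4$ are independent. Define $\bar A$ by the identity $R\bar Ad=\phi$. Its rows are as follows, all unlisted entries being zero.

- Row $k\le4$ has entries $\pm(p_k^*/(2\Omega))^{1/2}$ at $d_k^\pm$ and $-\Omega^{-2}\phi_k^*/R$ at $d_0$.
- Row $4+i$ does not depend on $R$. It has entries $\sqrt{\epsilon_i}$ at $d_i$ and $-\sqrt{\epsilon_i}+O(1/\Omega)$ at $d_0$. For each $k$, its entries at $d_k^+$ and $d_k^-$ are equal and are $O(1/\Omega)$.

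Let $c\in R^{13}$ have all components equal to $\Omega^{-4}$, except for $c_0=5+O(1/\Omega)$, which is chosen below independently of $R$. Componentwise, put

$$\bar l:=R-\sqrt{R^2+c},\qquad\bar u:=R+\sqrt{R^2+c}.$$

For large $\Omega$, everything in (i) except the bound on $\bar f(e)$ now holds. With $M:=\bar AD\bar A^T$, formula (1) gives

$$\bar f(d)=\phi^TM^{-1}\phi+c^Td,\qquad\bar x_c(d)=M^{-1}\phi .$$

We complete the coordinates $\xi=(y,\phi,\omega)$ by setting $S=c_0^{-1/2}+c_0^{-3/4}\Omega^{-1/2}\omega$.

*The steps from $\mathcal K$.* Let $\Omega\to\infty$. The limits in this part are uniform in $R\ge1$. The matrix $M$ is affine in $\xi$, and the description of the rows shows that

$$M/\Omega\to\operatorname{diag}(p_1(y),\dots,p_8(y))$$

coefficientwise. Also $\Omega/d_i\to\epsilon_i/y_i$ and $\Omega/d_k^\pm\to0$, while $\Omega(c^Td-c_0S)\to0$. Finally,

$$\Omega\Big(c_0S+\frac1S-2\sqrt{c_0}\Big)=\frac{\omega^2}{\sqrt{c_0}\,S}\to\omega^2 .$$

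Hence $\Omega(\bar G-2\sqrt{c_0})\to\Phi$ in $C^2$ on compact subsets of the domain of $\Phi$, on each of which the weights are eventually positive. Lemma 2.1 gives the second part of (iii).

Furthermore, $\Omega\bar x_c\to v$ uniformly on $\mathcal K$. The components of $\bar A^T\bar x_c$ belonging to $d_3^\pm$ are therefore

$$\pm(p_3^*/2)^{1/2}\,\Omega^{-3/2}v_3+o(\Omega^{-3/2}),\tag{12}$$

where $|v_3|\ge\frac12$. Their lower bounds exceed $-\Omega^{-4}$, so one of these bounds is violated. This proves (ii) on $\mathcal K$.

*The step from $e$.* The point $e$ has $S=U_k=1$ and $y=0$. It has $\phi_k=-\Omega^{-2}\phi_k^*$ for $k\le4$, and $\hat\phi:=(\phi_5,\dots,\phi_8)=0$. Fix $\Omega$ and let $R\to\infty$. In the coordinates $(S,y,\phi)$, the function $\bar G$ converges in $C^2$ on compact sets to

$$\bar G_\infty=c^Td+\bar B(d)+\sum_{k=1}^4\frac{\Omega\phi_k^2}{p_k^*U_k}+\hat\phi^T\hat M^{-1}\hat\phi .$$

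Here $d>0$ is given by (11) without the terms in $1/R$, and $\hat M$ is positive definite and linear in $(S,y)$. The Hessian of $\bar G_\infty$ is positive definite.

In this limit $\bar f(e)=c_0+O(\Omega^{-3})$ and $\Omega\bar x_c(e)=-v^*$. Thus, for large $\Omega$ and then large $R$, we have $4<\bar f(e)<6$, and (12) holds at $e$ with $-v_3^*$ in place of $v_3$. This completes (i) and (ii).

We compute the Newton direction of $\bar G_\infty$ at $e$ as in Lemma 2.3. It has $\Delta\hat\phi=0$ and $\Delta\phi_k=\Omega^{-2}\phi_k^*(1-\Delta U_k)$ for $k\le4$. The pair $(\Delta S,\Delta U)$ minimizes

$$(c_0-5)\Delta S+5(\Delta S)^2+2\sum_{k=1}^4\big((\Delta U_k)^2-\Delta U_k\big)+Q(\Delta S,\Delta U),$$

where $Q$ is a quadratic polynomial whose coefficients are $O(1/\Omega)$ and do not involve $c_0$. So $\Delta S$ is affine in $c_0$ with slope $-\frac1{10}+O(1/\Omega)$, and it is $O(1/\Omega)$ at $c_0=5$. We choose $c_0=5+O(1/\Omega)$ so that

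$$\Delta S=\frac{5^{-1/2}-1}{2\Omega^2}.$$

Then $\Delta U_k=\frac12+O(1/\Omega)$. At step length $2\Omega^2t$ with $\frac12\le t\le\frac32$, we obtain

$$S=1+t(5^{-1/2}-1)>0,\qquad (y,\phi)=t\,(y^*,\phi^*)+O(1/\Omega).$$

On this interval $\bar G_\infty-(5S+1/S)$ is $O(1/\Omega)$, and so is its derivative in $t$. The function $5S+1/S$ has a nondegenerate minimum at $t=1$, so the line search gives $t=1+O(1/\Omega)$. Hence $\omega=O(\Omega^{-1/2})$ at the new point, and $\mathcal N_{\bar G_\infty}(e)=\xi^*+O(\Omega^{-1/2})$. By Lemma 2.1, the first part of (iii) holds for large $\Omega$ and then large $R$.

*The parameters.* Apply Lemma 2.2, with $\varepsilon=1/\Omega$, to the condition that (i)–(iii) hold for all sufficiently large $R$. This lets us take $\Omega$ to be a fixed power of $1/\delta$. A second application does the same for $R$. □

### 3.2. Starting from equal weights

It remains to deal with balancing and with the starting point. We add one variable and consider, for small $\theta>0$, the system

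$$-1\le x_0\le1,\qquad\theta\bar l\le\bar A^Tx\le\theta\bar u.\tag{13}$$

Write its weights as $(h,d/\theta)$ with $h>0$ and $d\in R^{13}$. Its center is $(0,\theta\bar x_c(d))$, and

$$G=h+\frac1h+\theta\,\bar G(d).$$

The Newton direction consists of $\Delta h=h(1-h^2)/2$ and the Newton direction of $\bar G$ at $d$. The weights are balanced exactly when

$$h^2-1=\theta h\big(\bar B(d)-\bar f(d)\big).\tag{14}$$

Put $\mathcal E:=\{d:\|d-e\|\le\varepsilon\}$.

LEMMA 3.2. *There is a positive integer $C$ such that the following holds for small $\delta$ and $\varepsilon:=\delta^C$. Replace the data of Proposition* 3.1 *by any data within distance $\varepsilon$, keep the coordinates $\xi$, and let $0<\theta\le\varepsilon$.*

(a) *Property* (i) *holds, and $\|\nabla\bar f\|,\|\nabla^2\bar f\|\le1/\varepsilon$ on $[\frac12,2]^{13}$.*

(b) *$\bar x_c(d)\notin\bar P$ for $d\in\mathcal E\cup\mathcal K$.*

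(c) *Let one iteration of Algorithm* 1.1 *for* (13) *take the balanced weights $(h,d/\theta)$ to $(h^+,d^+/\theta)$. In the coordinates $\xi$, the point $d^+$ is within $\delta^{10}$ of $\xi^*$ if $d\in\mathcal E$, and within $\delta^{10}$ of $\mathcal N_\Phi(d)$ if $d\in\mathcal K$.*

*Proof.* By Lemma 2.2 it suffices to fix $\delta$ and prove the assertions for all small $\varepsilon$. Parts (a) and (b) follow from continuity and compactness.

For (c), equation (14) gives $h=1+O(\theta)$ and $\Delta h=O(\theta)$. On bounded intervals of the Newton ray, therefore,

$$\theta^{-1}\frac{dG}{d\lambda}=\frac{d\bar G}{d\lambda}+O(\theta).$$

Now use the sign argument of Lemma 2.1. As $\varepsilon\to0$, the result of the line search approaches $\mathcal N_{\bar G}(e)$ uniformly for $d\in\mathcal E$, and $\mathcal N_{\bar G}(d)$ uniformly for $d\in\mathcal K$, both computed with the unperturbed data. The balancing factor tends to 1. The inequalities in (iii) are strict and $\mathcal K$ is compact, so (c) follows. □

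The algorithm starts with $d$ equal to a multiple of $e$ of order $\theta$. We show that $d$ then grows almost along the ray through $e$, and that $\theta$ can be tuned so that one iterate lands in $\mathcal E$.

LEMMA 3.3. *Let $\varepsilon$ be small and let the data satisfy Lemma* 3.2(a). *There are a rational $\theta\le\varepsilon^{10}$ of length $O(\log(1/\varepsilon))$ and an index $K$ with the following property. For the iterates $(h^k,d^k/\theta)$ of Algorithm* 1.1 *on* (13), *the vectors $d^0,\dots,d^K$ are positive multiples of points of $\mathcal E$, and $d^{K+1}\in\mathcal E$.*

*Proof.* Constants in this proof are absolute, and $\asymp$ means equality up to a bounded positive factor.

*A scalar recursion.* For $0<b\le27$ and $\frac12\le\gamma\le2$, let $t(b,\gamma)$ be the root in $(0,1/b)$ of

$$(1-bt)^{-2}-1-b=\gamma(1+t)^{-2}.\tag{15}$$

The left side increases from $-b$ to $\infty$ and the right side decreases, so the root is unique and simple. Put

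$$\Psi(b,\gamma):=b\,\frac{1-bt}{1+t}\quad\text{at }t=t(b,\gamma).$$

With $\beta:=b^{1/3}$ and $T:=\beta t$, equation (15) reads

$$\beta^{-2}\big[(1-\beta^2T)^{-2}-1\big]-\beta=\gamma(\beta+T)^{-2}.$$

This extends smoothly to $\beta=0$, where it has the simple root $T=(\gamma/2)^{1/3}$. By the implicit function theorem, $\Psi(b,\gamma)=b^{4/3}\psi(b^{1/3},\gamma)$ with $\psi$ smooth and positive on $[0,3]\times[\frac12,2]$. In particular, $\Psi(b,\gamma)\asymp b^{4/3}$, and $\ln\Psi$ is Lipschitz in $(\ln b,\gamma)$.

Let $b_0:=13$ and $b_{k+1}:=\Psi(b_k,1)$. Since $\Psi(b,1)<b$, this sequence decreases to zero. Let $K$ be the first index with $b_K\le\varepsilon^8$. Then $K=O(\log\log(1/\varepsilon))$. Put $\nu:=\bar f(e)/13\in(\frac4{13},\frac6{13})$ and define $\theta_0$ by

$$(1-\nu)(13\theta_0)^3=2b_K^4.\tag{16}$$

Choose a rational $\theta$ of length $O(\log(1/\theta_0))$ with $|\theta/\theta_0-1|\le\theta_0$. Then $\varepsilon^{15}\le\theta\le\varepsilon^{10}$ and $b_K\asymp\theta^{3/4}$.

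*One iteration.* Define

$$\mu:=\frac{13}{\bar B(d)},\qquad w:=\theta h\bar B(d)=\frac{13\theta h}\mu,\qquad\operatorname{spr}(d):=\ln\frac{\max d_i}{\min d_i}.$$

Balancing changes neither $w$ nor $\operatorname{spr}(d)$. Initially $w^0=13$ and $\operatorname{spr}(d^0)=0$. We claim that for $k\le K$,

$$\operatorname{spr}(d^k)\le\theta^{1/3},\qquad|\ln(w^k/b_k)|\le\theta^{1/3}.\tag{17}$$

Assume (17) for some $k\le K$, and drop the superscript. As $\bar f>0$, equation (14) gives $h^2\le1+w$, so $h\le4$ and $\mu=O(\theta^{1/4})$. Thus $\mu^2/\varepsilon=O(\theta^{2/5})$. By homogeneity and Lemma 3.2(a), each of $\bar f/\bar B$, $D^2\nabla\bar f$, and $D^2(\nabla^2\bar f)D$ is $O(\theta^{2/5})$. Equation (14) and the Newton equations then give

$$b:=h^2-1=w\big(1+O(\theta^{2/5})\big),\qquad\Delta d_i=\tfrac12d_i\big(1+O(\theta^{2/5})\big).$$

At step length $2t$, with $0\le t<1/b$, we have

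$$h(t)=h(1-bt),\qquad d_i(t)=(1+t)\,d_i\big(1+O(\theta^{2/5})\big).\tag{18}$$

The spread of $d(t)$ is $O(\theta^{1/3})$, and $\theta^{1/3}/\varepsilon\le\theta^{1/5}$. Euler's identity therefore gives

$$(1+t)\frac{d\bar f}{dt}=\mu(t)\big(\bar f(e)+O(\theta^{1/5})\big),\qquad(1+t)\frac{d\bar B}{dt}=-\frac{13}{\mu(t)}\big(1+O(\theta^{2/5})\big).$$

Combining these, we obtain

$$\begin{gathered}\frac hb\,\frac{dG}{dt}=(1-bt)^{-2}-1-b-\frac{\gamma(t)}{(1+t)^2},\\ \gamma(t)=1+O(\theta^{2/5})-\big(\nu+O(\theta^{1/5})\big)\mu(t)^2.\end{gathered}\tag{19}$$

*The case $k<K$.* For $t\le t(b,2)$, equation (18) shows that $w(t)$ is at least a constant times $\Psi(b,2)\asymp b_{k+1}\ge b_K$. On that interval, then, $\mu(t)=O(\theta^{1/4})$ and $\gamma(t)=1+O(\theta^{2/5})$. By (19), the derivative is negative at $0$ and positive at $t(b,2)$. So the line search stops at $t(b,\gamma)$ for some $\gamma=1+O(\theta^{2/5})$, and

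$$w^{k+1}=\Psi(b,\gamma)\big(1+O(\theta^{2/5})\big).$$

With the Lipschitz property of $\ln\Psi$ and (18), this yields

$$\Big|\ln\frac{w^{k+1}}{b_{k+1}}\Big|\le O(1)\Big|\ln\frac{w^k}{b_k}\Big|+O(\theta^{2/5}),\qquad\operatorname{spr}(d^{k+1})\le\operatorname{spr}(d^k)+O(\theta^{2/5}).$$

Over $K=O(\log\log(1/\theta))$ steps, both quantities stay below $\theta^{2/5}(\log(1/\theta))^{O(1)}\le\theta^{1/3}$. This proves (17), and with it the assertion about $d^0,\dots,d^K$.

*The case $k=K$.* Now $b=b_K(1+O(\theta^{1/3}))\asymp\theta^{3/4}$. The values of $t$ for which $\frac12\le\mu(t)\le2$ satisfy

$$t=\frac{b\,\mu(t)}{13\theta}\big(1+O(\theta^{1/4})\big)\asymp\theta^{-1/4},\qquad bt\asymp\theta^{1/2}.$$

For these $t$, by (16),

$$(1+t)^2\big[(1-bt)^{-2}-1-b\big]=2bt^3\big(1+O(\theta^{1/4})\big)=(1-\nu)\mu(t)^3+O(\theta^{1/4}).$$

By (19), $dG/dt$ is thus a positive multiple of

$$(1-\nu)\mu(t)^3+\nu\mu(t)^2-1+O(\theta^{1/5}).$$

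Hence the line search stops where $\mu(t)=1+O(\theta^{1/5})$. There $h(t)=1+O(\theta^{1/2})$, so the balancing factor is $1+O(\theta^{1/2})$. It follows that $\|d^{K+1}-e\|=O(\theta^{1/5})=O(\varepsilon^2)$. □

We can now prove the main result.

THEOREM 3.4. *There is a constant $C$ such that, for every integer $N\ge2$, some system* (FP) *has the following properties.*

(i) *It has $n=9$, $m=14$, and integer data of length $L\le C\log N$.*

(ii) *$A$ has full rank and no zero column, and $0\in\operatorname{int}(P)$.*

(iii) *The iterates of Algorithm* 1.1 *satisfy $x_c(d^k)\notin P$ for $k=0,1,\dots,N$.*

*Proof.* It suffices to treat large $N$. Put $\delta:=N^{-3}$ and take $\varepsilon$ from Lemma 3.2. The data of Proposition 3.1 are semialgebraic in $\delta$, so by Lemma 2.2 they are bounded by a power of $N$. Round them, within distance $\varepsilon$, to rationals of length $O(\log N)$. Choose $\theta$ and $K$ for the rounded data by Lemma 3.3, and form the system (13). It satisfies (ii).

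The center does not change when $d$ is multiplied by a positive number. So the centers of iterates $0,\dots,K+1$ are infeasible, by Lemmas 3.3 and 3.2(b). By Lemma 3.2(c), the sequence $d^{K+2},d^{K+3},\dots$ satisfies the hypotheses of Proposition 2.6. Its first $N+1$ terms therefore lie in $\mathcal K$, and their centers are infeasible too.

Finally, multiply $A$, $l$, and $u$ by a common denominator $J$. This preserves $P$ and replaces $G(d)$ by $J\,G(Jd)$. Every iterate is divided by $J$, so the centers are unchanged. There is a fixed number of entries, and hence $L=O(\log N)$. □

*Remark.* The theorem is sharp apart from the constant in the exponent. Fix $n$ and $m$. For integer data satisfying (A1), there is a point $\bar x$ with all $q_i(\bar x)\ge2^{-O(L)}$. On the level set $\{G\le G(e)\}$, formula (1) gives

$$\frac1{G(e)}\le d_i\le \frac{G(e)}{q_i(\bar x)}.$$

The weights and the eigenvalues of $\nabla^2G$ there thus lie between $2^{-O(L)}$ and $2^{O(L)}$. The iteration bound in the proof of [10, Theorem 3.6] is polynomial in $G(e)$, these quantities, and their reciprocals, so it is $2^{O(L)}$.

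The linear programming method [10, Algorithm 4.2] begins by computing a feasible approximate center of (FP). When this is done by Algorithm 1.1, as in the experiments of [10], Theorem 3.4 applies to its total number of Newton steps as well.

## 4. Solving (FP) via restarts

The function $B$ depends on how the inequalities are scaled, and Algorithm 1.1 keeps the initial scaling however unequal the weights become. Suppose instead that at iteration $k$ we multiply the $i$th inequality by $\sqrt{d_i^k}$, so that the current weights become $e$, and take the *first* step of Algorithm 1.1. Up to scalar multiples of the weights, this is the following method.

ALGORITHM 4.1.

- Initialization. Set $d^0:=e$.
- For $k=0,1,\dots,$ stop if $x_c(d^k)\in\operatorname{int}(P)$. Otherwise set $d^{k+1}:=\mathcal N_{G_k}(d^k)$, where

$$G_k(d):=f(d)+\frac{f(d^k)}m\sum_i\frac{d_i^k}{d_i}.$$

We measure progress by

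$$g(d):=m\ln\frac{f(d)}m-\sum_i\ln d_i-\max_{x\in\operatorname{int}(P)}\sum_i\ln q_i(x).$$

This is a potential function of Karmarkar's type [7]. Essentially the same function of the weights is used for coordinate steps in [8, 14]. The step length in the next proof is the familiar damped Newton step of Nesterov and Nemirovskii [12]. By (1) and the arithmetic–geometric mean inequality, $g\ge0$.

To analyze iteration $k$, multiply the $i$th inequality by $(md_i^k/f(d^k))^{1/2}$ and use $d_i/d_i^k$ as its weight. This preserves $g$, the centers, and the step. We may therefore assume that

$$d^k=e,\qquad f(e)=m,\qquad G_k=G.\tag{20}$$

Let $z$ be the Newton direction. Put $t:=A^Tx_c(e)-r$, $T:=\operatorname{diag}(t)$, and $q_i:=q_i(x_c(e))$, and define

$$\hat x:=x_c(e)-(AA^T)^{-1}ATz,\qquad w:=A^T(\hat x-x_c(e)),\qquad\eta:=(\|z\|^2+\|w\|^2)^{1/2}.$$

LEMMA 4.1. *Assume* (A1) *and* (20).

(i) *The step decreases $g$ by at least $\eta^2/(1+\eta)$.*

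(ii) *If $\eta\le\frac14$, then $g(e)\le5\eta^2$.*

(iii) *If $\eta\le\frac16$ and $\eta s_i\le\frac16$ for all $i$, then $x_c(e)\in\operatorname{int}(P)$.*

*Proof.* By [10, Proposition 2.3 and (6)], $\nabla f(e)=q$ and $\nabla^2f(e)=2TA^T(AA^T)^{-1}AT$. The Newton equations are therefore

$$q_i-2t_iw_i=1-2z_i,\tag{21}$$

and $(q-e)^Tz=-2\eta^2$. We have $\sum q_i=m$ and $At=0$, so summing (21) gives $\sum z_i=0$.

(i) Let $0\le\lambda\eta<1$, so that $1+\lambda z_i\ge1-\lambda\eta>0$. Expanding (1) about $x_c(e)$ gives

$$f(e+\lambda z)\le m+\lambda q^Tz+\max_{w'\in\operatorname{range}(A^T)}\big\{2\lambda w^Tw'-(1-\lambda\eta)\|w'\|^2\big\}=m+\lambda q^Tz+\frac{\lambda^2\|w\|^2}{1-\lambda\eta}.$$

Similarly, $B(e+\lambda z)\le m-\lambda e^Tz+\lambda^2\|z\|^2/(1-\lambda\eta)$. Taking $\lambda=1/(1+\eta)$, we see that the exact line search gives a point $d^+$ with $G(d^+)\le2m-\eta^2/(1+\eta)$. The inequality $\ln a\le a-1$ then yields

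$$g(d^+)-g(e)=m\ln\frac{f(d^+)}m+\sum_i\ln\frac1{d_i^+}\le G(d^+)-2m\le-\frac{\eta^2}{1+\eta}.$$

(ii) By (21), $q_i(\hat x)=1-\chi_i$, where $\chi_i:=2z_i+w_i^2$. Since $z_i^2+w_i^2\le1$, we have $|\chi_i|\le2(z_i^2+w_i^2)^{1/2}\le\frac12$. So $\hat x\in\operatorname{int}(P)$. Using $-\ln(1-\chi)\le\chi+\chi^2$ for $|\chi|\le\frac12$, we get

$$g(e)\le-\sum_i\ln(1-\chi_i)\le\|w\|^2+4\eta^2\le5\eta^2 .$$

(iii) As $\hat x\in P$, we have $|t_i+w_i|\le s_i$. By (21),

$$q_i=1-2z_i+2(t_i+w_i)w_i-2w_i^2\ge1-\tfrac13-\tfrac13-\tfrac1{18}>0.\qquad\square$$

THEOREM 4.2. *Let $\bar x\in\operatorname{int}(P)$ and $\rho:=\max_is_i/\min_i\sqrt{q_i(\bar x)}$. Algorithm* 4.1 *stops with a center in $\operatorname{int}(P)$ after at most*

$$40m\ln\rho+20\ln(42m\rho^2)+2$$

*iterations. For integer data satisfying* (A1), *it stops after $O(mL)$ iterations.*

*Proof.* We have $\rho\ge1$. Since $f(e)\le m\max_is_i^2$, we also have $g(d^0)\le2m\ln\rho$. By Lemma 4.1(i), an iteration with $\eta\ge\frac14$ decreases $g$ by at least $\frac1{20}$. By (i) and (ii), an iteration with $\eta\le\frac14$ decreases it by at least $\frac45\eta^2\ge\frac4{25}g$. In either case,

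$$g(d^{k+1})\le g(d^k)-\tfrac1{20}\min\{1,g(d^k)\}.\tag{22}$$

After the normalization (20), the squared half-widths are $md_i^ks_i^2/f(d^k)$. They are at most $m\rho^2$, because $f(d^k)\ge d_i^kq_i(\bar x)$. If the algorithm does not stop at iteration $k$, Lemma 4.1(iii) thus gives $\eta>1/(6\rho\sqrt m)$. Then (i) and $g\ge0$ give

$$g(d^k)\ge\frac{\eta^2}{1+\eta}\ge\frac1{42m\rho^2}.$$

By (22), $g\le1$ after $\lceil40m\ln\rho\rceil$ iterations, and $g<1/(42m\rho^2)$ after $\lceil20\ln(42m\rho^2)\rceil$ more. This proves the bound. For integer data, a point $\bar x$ maximizing the smallest slack has all slacks at least $2^{-O(L)}$, so $\ln\rho=O(L)$. □

On the systems of Theorem 3.4, Algorithm 4.1 therefore needs $O(\log N)$ iterations, while Algorithm 1.1 needs more than $N$.

## 5. Summary and conclusions

The finite termination theorem for the Newton scaling algorithm cannot be strengthened to a polynomial bound. With the starting point, line search, and scaling of [10], the algorithm takes $2^{\Theta(L)}$ iterations in the worst case on strictly feasible systems with 9 variables and 14 two-sided inequalities. The cause is an attracting oscillation in which every Newton step is cut short near the boundary of the positive orthant. Rescaling the inequalities at each iteration reduces the count to $O(mL)$ on all strictly feasible systems.

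Several questions remain.

(1) We have not computed the constant in Theorem 3.4, nor tried to minimize $n$ and $m$. What are the smallest dimensions in which Algorithm 1.1 is not polynomial?

(2) The construction uses the exact line search. It does not decide whether backtracking or trust-region versions of Model II are polynomial.

(3) Model I of [10] replaces $B$ by a determinantal term that does not depend on the scaling of the inequalities. Our example does not apply to Newton-type steps for that model.
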